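# Final topology for preference spaces beyond pointwise convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The final topology on preferences makes continuity in preferences equivalent to continuity in utilities. Schenone found a basis for it when utilities are arbitrary functions with the pointwise topology. We determine it for every vector space of utilities that is closed under uniformly continuous transformations, and for every *solid* topology on that space. Solid topologies include all locally solid vector topologies, as well as uniform convergence. The open sets are described by finitely many comparisons of contour sets, with a small set of exceptions allowed. The describing sets form a basis if and only if a Dini-type condition holds. The same condition is necessary and sufficient for one topology to serve on every restricted domain of preferences. For uniform convergence of arbitrary utilities on an infinite set the condition fails, and the final topology has sequential order $\omega_1$.

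## 1. Introduction

An economist who shows that a prediction moves continuously with a utility function usually wants to conclude that it moves continuously with the preference. Schenone [17] studies the topology on preferences that justifies this step for all predictions at once. It is the *final topology* of the map $F$ that sends a utility to its preference. His main theorem treats arbitrary utilities under pointwise convergence. It shows that a basic open set is specified by finitely many strict comparisons.

Applications often need a different notion of closeness. Continuity of demand is proved for continuous utilities that converge uniformly on compact sets. Estimated utilities converge in mean or in probability. Approximation bounds use the supremum norm. Moreover, a model rarely admits every utility: it asks for monotonicity, quasi-concavity or smoothness. This paper asks what the final topology is in these settings, and whether it survives such restrictions.

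We work with any vector space of utilities that is closed under uniformly continuous transformations. We give it any *solid* topology. This means that the size of a perturbation is monotone in its absolute value, and that small constants are small. The three modes of convergence above are solid, and so is pointwise convergence.

Theorem 1 characterizes the final topology in all these cases, on every domain of preferences. Fix a preference and finitely many benchmark alternatives. For each benchmark comparison $x\succ y$, require a second preference to separate the upper contour set of $x$ from the lower contour set of $y$, apart from a small set of exceptions. A set of preferences is open exactly when it contains, around each of its members, all preferences that meet some requirement of this kind. The topology on utilities matters only through the sets of exceptions that it regards as small.

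Theorem 2 shows that the sets in this description form a basis if and only if a Dini-type condition, (D), holds. The same condition is equivalent to openness of $F$ on bounded utilities. It is also equivalent to the requirement that the final topology of every restricted domain be the relative topology. When (D) fails, therefore, no single topology on preferences makes the two notions of continuity agree on all domains.

Section 4 works out the leading cases.

- For continuous utilities on any topological space, under compact convergence, a basic open set is specified by a *compact* set of strict comparisons.
- For measurable utilities on a probability space, convergence in measure and all $L^p$ topologies with $1\le p<\infty$ give the same final topology. It is generated by a one-sided Kemeny distance.
- For continuous utilities under uniform convergence, (D) holds exactly when the space of alternatives is connected or pseudocompact.

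Finally, Theorem 3 shows how complicated the topology can be without (D). For arbitrary utilities on an infinite set, under uniform convergence, no countable number of rounds of taking sequential limits suffices to produce all closures. In particular the final topology is not first countable, although the utility space is metrizable.

**Related Literature.** The closest work is Schenone [17], whose basis theorem is the pointwise case of Theorems 1 and 2. We follow his strategy of pushing neighborhoods forward by $F$. The June 2021 version of that paper states that $F$ is open whatever the topology on utilities. Theorem 2 and Example 1 show that a hypothesis is needed, and identify it among solid topologies.

A second line of work uses closed convergence of preferences (Hildenbrand [9], Kannai [10]). Chambers, Echenique and Lambert [6, Theorems 4 and 15], building on Mas-Colell [14] and Border and Segal [5], study strictly increasing continuous utilities under compact convergence. They prove that $F$ is open and that the quotient topology is that of closed convergence. For continuous, locally strict preferences on a locally compact separable metric space, the quotient statement also follows by combining [5] with the jointly continuous representations of Mas-Colell [15] and Levin [13]. Our Corollary 2 allows any topological space and thick indifference classes, and it covers any class of continuous utilities that is closed under smooth increasing rescaling. Distances between preferences on finite sets are studied by Kemeny [12] and by Nishimura and Ok [16].

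We borrow several tools. Debreu's gap lemma [7] supplies the representation used in Theorem 1. In the language of Arhangel'skii [2], that theorem exhibits a *weak base*, and Theorem 2 decides when $F$ is *hereditarily quotient*. Sequential order is due to Arhangel'skii and Franklin [3]. Splitting a function into threshold sets, and repairing monotonicity by discarding a few points, are familiar ideas in property testing; see Berman, Raskhodnikova and Yaroslavtsev [4].

**Organization.** Section 2 sets up the model and Section 3 states the general theorems. Section 4 treats specific topologies, and Section 5 concludes. The proofs are collected in the Appendix.

## 2. Model

Let $X$ be a nonempty set of alternatives. We maintain two assumptions throughout.

**Assumption 1.** The set of utilities $\mathcal U$ is a vector subspace of $\mathbb R^X$, and $\phi\circ u\in\mathcal U$ whenever $u\in\mathcal U$ and $\phi:\mathbb R\to\mathbb R$ is uniformly continuous.

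Examples are $\mathbb R^X$, the continuous functions $C(X)$, the bounded continuous functions $C_b(X)$, the measurable functions, and the $p$-integrable functions on a probability space. Assumption 1 implies that $\mathcal U$ is a lattice containing the constants. We write $\mathcal U_b$ for its bounded members.

A *gauge* is a function $\rho:\mathcal U\to[0,\infty)$ such that

1. $\rho(u+v)\le\rho(u)+\rho(v)$;
2. $|u|\le|v|$ implies $\rho(u)\le\rho(v)$;
3. $\rho(t)\to0$ as the constant $t$ tends to $0$.

**Assumption 2.** The topology $\mathcal T_U$ on $\mathcal U$ is *solid*. That is, it has as a basis the balls $\{v:\rho(v-u)<\varepsilon\}$, where $\rho$ ranges over a nonempty family $\mathcal R$ of gauges in which any two members are dominated by a third.

Every locally solid vector topology has this form [1, Theorem 2.28]. So does uniform convergence, with $\rho(u)=\min\{1,\sup|u|\}$. A uniformly convergent sequence converges in every solid topology.

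Let $F(u)$ be the strict preference $\{(x,y):u(x)>u(y)\}$, and let $\mathcal P=F(\mathcal U)$. We write $\succsim$ and $\sim$ for the associated weak preference and indifference. A *representation* belongs to $\mathcal U$ unless we say otherwise. Each preference has a bounded representation, because $F(\arctan u)=F(u)$.

**Definition 1.** The *final topology* of a domain $\mathcal Q\subset\mathcal P$ consists of the sets $G\subset\mathcal Q$ for which $F^{-1}(G)$ is relatively open in $F^{-1}(\mathcal Q)$. For $\mathcal Q=\mathcal P$ we denote it by $\mathcal T_P$.

This is the only topology on $\mathcal Q$ under which every map $g$ from $\mathcal Q$ to a topological space is continuous exactly when $g\circ F$ is.

Restrictions may also be placed directly on utilities. Let $\Phi$ be the set of bounded $C^\infty$ functions $\phi:\mathbb R\to\mathbb R$ with $\phi'>0$ everywhere. These functions are uniformly continuous. A set $\mathcal V\subset\mathcal U$ is an *ordinal class* if $\phi\circ v\in\mathcal V$ for all $v\in\mathcal V$ and $\phi\in\Phi$. Every $F^{-1}(\mathcal Q)$ is an ordinal class. So are the monotone, the quasi-concave and the smooth members of $\mathcal U$, when $X$ has the relevant structure. An ordinal class, with the relative topology from $\mathcal T_U$, induces a final topology on $F(\mathcal V)$ as in Definition 1.

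Finally, each gauge measures sets of alternatives through its *capacity*
$$c_\rho(E)=\inf\{\rho(f):f\in\mathcal U,\ f\ge 1_E\}.$$
A set $E$ is *null* if $c_\rho(E)=0$ for every $\rho\in\mathcal R$.

## 3. Results

### 3.1 No restrictions on the solid topology

For a given preference, let $Up(x)=\{a:a\succsim x\}$ and $Low(y)=\{b:y\succsim b\}$. Write $U\succ L$ if $a\succ b$ for all $a\in U$ and $b\in L$.

**Definition 2.** A preference $\succ$ *separates* $U\subset X$ from $L\subset X$ if at least one of the following holds:

- (i) there are $x\succ y$ with $U\subset Up(x)$ and $L\subset Low(y)$;
- (ii) there is a set $C$ with $1_C\in\mathcal U$, $U\subset C$, $L\subset X\setminus C$ and $C\succ X\setminus C$.

Separation implies $U\succ L$. It passes to subsets, and it is automatic if $U$ or $L$ is empty.

**Remark 1.** For arbitrary, measurable or $p$-integrable utilities, separation just means $U\succ L$. Indeed, $C=\bigcup_{a\in U}Up(a)$ is the preimage of an interval under a representation, so it satisfies (ii).

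Take $\succ\in\mathcal P$, a finite set $A\subset X$, a gauge $\rho\in\mathcal R$ and $\varepsilon>0$. Let $B(\succ,A,\rho,\varepsilon)$ be the set of $\succ'\in\mathcal P$ for which there is $E\subset X$ with $c_\rho(E)<\varepsilon$ such that
$$\succ'\text{ separates }Up(x)\setminus E\text{ from }Low(y)\setminus E\quad\text{for all }x,y\in A\text{ with }x\succ y.$$
The contour sets here are those of $\succ$. Clearly $\succ\in B(\succ,A,\rho,\varepsilon)$.

**Theorem 1.** *Under Assumptions 1 and 2, let $G\subset\mathcal Q\subset\mathcal P$. Then $G$ is open in the final topology of $\mathcal Q$ if and only if, for every $\succ\in G$, there are a finite $A\subset X$, $\rho\in\mathcal R$ and $\varepsilon>0$ with*
$$B(\succ,A,\rho,\varepsilon)\cap\mathcal Q\subset G.$$

The two directions use different representations. A small perturbation of *any* representation of $\succ$ stays in $B(\succ,A,\rho,\varepsilon)$. For the converse we select a representation all of whose jumps are witnessed by alternatives. Every preference in a suitable $B(\succ,A,\rho,\varepsilon)$ then has a representation close to the selected one.

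### 3.2 When the description is a basis

Theorem 1 does not assert that the sets $B(\succ,A,\rho,\varepsilon)$ are open. That depends on the following weak form of Dini's property.

**Condition (D).** Let $u\in\mathcal U$ be nonnegative, and suppose that its zero set $Z$ is not null and satisfies $1_Z\in\mathcal U$. Then
$$\lim_{s\downarrow0}c_\rho(\{0<u<s\})=0\quad\text{for every }\rho\in\mathcal R.$$

In words, if a utility can jump at the worst indifference class, then the alternatives that are only barely better than this class must form a small set.

**Theorem 2.** *Under Assumptions 1 and 2, the following are equivalent.*

- *(a) Condition (D) holds.*
- *(b) The sets $B(\succ,A,\rho,\varepsilon)$ are open, and hence form a basis of $\mathcal T_P$.*
- *(c) The restriction $F:\mathcal U_b\to\mathcal P$ is an open map.*
- *(d) The final topology of every domain $\mathcal Q\subset\mathcal P$ is the relative topology from $\mathcal T_P$.*
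- *(e) Every ordinal class $\mathcal V$ induces on $F(\mathcal V)$ the relative topology from $\mathcal T_P$.*

*Moreover, $F:\mathcal U\to\mathcal P$ is open if and only if (D) holds and $\mathcal U_b$ is dense in $\mathcal U$. In that case $F:\mathcal V\to F(\mathcal V)$ is open for every ordinal class $\mathcal V$.*

The basis theorem of [17] is the simplest instance.

**Corollary 1.** *For $\mathcal U=\mathbb R^X$ with the pointwise topology, (D) holds, and the finite intersections of the sets $\{\succ:x\succ y\}$ form a basis of $\mathcal T_P$.*

The next example shows what goes wrong without (D).

**Example 1.** Let $X=\{0,1,2,\dots\}$, and give $\mathbb R^X$ the uniform topology. Put $u(0)=0$ and $u(n)=1/n$ for $n\ge1$. Let $\succ^*=F(1_{X\setminus\{0\}})$, and let $\succ_k=F(u\vee1/k)$ for $k\ge2$.

The utilities $1_{X\setminus\{0\}}+u/n$ all represent $F(u)$, so every open set containing $\succ^*$ contains $F(u)$. Since $u\vee1/k\to u$, it follows that $\succ_k\to\succ^*$. Yet $\succ_k$ ties $0$ with $k$, so no representation of $\succ^*$ is a uniform limit of representations of the $\succ_k$. On the domain $\{\succ^*,\succ_2,\succ_3,\dots\}$, the indicator of $\succ^*$ is therefore continuous in utilities but discontinuous for $\mathcal T_P$.

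## 4. Imposing specific topologies on $\mathcal U$

### 4.1 Compact convergence

Let $X$ be a topological space. The *Fell topology* [8] on preferences is generated by the conditions "$\succsim$ misses a given compact subset of $X\times X$" and "$\succsim$ meets a given open subset of $X\times X$". On locally compact separable metric spaces it is the topology of closed convergence. A preference is *locally strict* if every open set that meets $\succsim$ also meets $\succ$ [5].

**Corollary 2.** *Let $X$ be any topological space, and give $\mathcal U=C(X)$ the topology of uniform convergence on compact sets. Then $F$ is open, and the sets*
$$[H]=\{\succ\,\in\mathcal P:\ a\succ b\text{ for all }(a,b)\in H\},\qquad H\subset X\times X\text{ compact},$$
*form a basis of $\mathcal T_P$. Every ordinal class that represents only locally strict preferences induces the Fell topology on them.*

### 4.2 Convergence in measure and in mean

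Let $\mu$ be a probability measure on $X$, and write $\mu^2$ for $\mu\otimes\mu$. Regarding preferences as subsets of $X\times X$, put
$$q(\succ,\succ')=\mu^2(\succ\setminus\succ').$$
This is the probability that a random pair is strictly ranked by $\succ$ and not ranked in the same way by $\succ'$.

**Corollary 3.** *Let $\mathcal U$ be the measurable functions with convergence in measure, or the $p$-integrable functions with the $L^p$ topology, $1\le p<\infty$. Then $F$ is open, and the balls $\{\succ':q(\succ,\succ')<\delta\}$ form a basis of $\mathcal T_P$.*

**Remark 2.** Consider the preferences with $\mu^2(\sim)=0$. For these, $q$ is half the measure of the symmetric difference, which is Kemeny's distance [12] with $\mu$ in place of counting measure. Identifying preferences at distance zero gives a metric space.

For Lebesgue measure on $[0,1]$ this space is contractible, by a device like that of Keane [11]. Let $\succ^t$ place $[0,t)$ at the bottom in its natural order and rank the remaining alternatives by $\succ$. Then $q(\succ^t,\succ'^{\,s})\le q(\succ,\succ')+2|t-s|$, and $\succ^1$ is the natural order. Thus, up to null sets, the Hausdorff property and path-connectedness coexist here, in contrast with the trade-off in [17].

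### 4.3 Uniform convergence

Under uniform convergence every nonempty set has capacity one, so for $\varepsilon\le1$ the sets in Theorem 1 allow no exceptions. For example, when $\mathcal U=\mathbb R^X$, a set $G$ is open exactly when each $\succ\in G$ admits a finite $A$ such that
$$\{\succ':Up(x)\succ'Low(y)\text{ for all }x,y\in A\text{ with }x\succ y\}\subset G.$$

Recall that a space is *pseudocompact* if every continuous real function on it is bounded.

**Corollary 4.** *Give $C(X)$ or $C_b(X)$ the uniform topology. The equivalent statements of Theorem 2 hold if and only if $X$ is connected or pseudocompact.*

An infinite discrete space is neither. In that case we can say more. For $S\subset\mathcal P$, let $S^0=S$, let $S^{\beta+1}$ be the set of limits of sequences in $S^\beta$, and take unions at limit ordinals. The *sequential order* of $\mathcal P$ is the least ordinal $\beta$ such that $S^\beta=\overline S$ for every $S$. It is at most $1$ in a first countable space.

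**Theorem 3.** *Let $X$ be infinite, and give $\mathcal U=\mathbb R^X$ the uniform topology. Then $(\mathcal P,\mathcal T_P)$ has sequential order $\omega_1$. In particular, it is not first countable.*

## 5. Conclusions

Under Assumptions 1 and 2, the final topology is determined by comparisons of contour sets and by the capacities that measure exceptions. Condition (D) decides whether these comparisons give a basis, and whether one topology serves on all domains. It holds for pointwise convergence, for compact convergence of continuous utilities, and for convergence in measure or in mean. For continuous utilities under uniform convergence, it holds precisely on connected or pseudocompact spaces.

Our results do not cover topologies that are not solid, such as the $C^1$ topology. Nor do they cover classes that are not closed under rescaling, such as the concave utilities.

## Appendix A. Proofs

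The definition of a gauge shows that $c_\rho$ is monotone and subadditive, that $c_\rho(\emptyset)=0$, and that
$$c_\rho(\{|f|\ge1/k\})\le k\rho(f)\qquad(f\in\mathcal U,\ k=1,2,\dots).\tag{1}$$

Say that $v$ *has a margin* on $(U,L)$ if there is $\gamma>0$ with $v(a)-v(b)\ge\gamma$ for all $a\in U$ and $b\in L$.

**Lemma 1.** *A preference separates $U$ from $L$ if and only if one of its representations has a margin on $(U,L)$.*

*Proof.* In case (i) of Definition 2, every representation has a margin. In case (ii), if $v$ is a representation, then $v+1_C$ is a representation with a margin.

Conversely, let $v$ have a margin. We may assume that $U$ and $L$ are nonempty, so that $s=\sup_Lv<t=\inf_Uv$ are finite. If $v$ takes two values in $[s,t]$, then (i) holds. Otherwise $v(X)$ misses an interval $[s',t']\subset(s,t)$ with $s'<t'$. The indicator of $C=\{v>t'\}$ is then a piecewise linear continuous function of $v$, so (ii) holds. ∎

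Let $\pi$ be a finite list of pairs $(U,L)$ of subsets of $X$. Define $M(\pi,\rho,\varepsilon)$ as the set of $v\in\mathcal U$ for which there is $E$ with $c_\rho(E)<\varepsilon$ such that $v$ has a margin on $(U\setminus E,L\setminus E)$ for every $(U,L)$ in $\pi$. Define $N(\pi,\rho,\varepsilon)\subset\mathcal P$ in the same way, with separation in place of margins. Then
$$B(\succ,A,\rho,\varepsilon)=N(\pi(\succ,A),\rho,\varepsilon),$$
where $\pi(\succ,A)$ lists the pairs $(Up(x),Low(y))$ with $x,y\in A$ and $x\succ y$.

**Lemma 2.** *The set $M=M(\pi,\rho,\varepsilon)$ is open, and $F(M)=N(\pi,\rho,\varepsilon)$.*

*Proof.* Let $v\in M$, with exceptional set $E$ and a common margin of at least $3/k$. Suppose $\rho(v'-v)<(\varepsilon-c_\rho(E))/k$. By (1), the set $E'=E\cup\{|v'-v|\ge1/k\}$ has capacity less than $\varepsilon$. Outside $E'$, the function $v'$ has margin $1/k$ on each pair. Hence $M$ is open.

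Lemma 1 gives $F(M)\subset N(\pi,\rho,\varepsilon)$. For the reverse inclusion, Lemma 1 provides for each pair a representation with a margin on that pair outside $E$. Their sum represents the same preference and has a margin on every pair outside $E$. (If $\pi$ is empty, any representation will do.) ∎

**Lemma 3.** *Let $O\subset\mathcal U$ be open and let $u\in O$ be bounded. There are $\rho\in\mathcal R$, $\varepsilon>0$ and a finite list $\pi$ of pairs of the form $(\{u\ge t\},\{u\le s\})$, $s<t$, with the following property: each $v\in M(\pi,\rho,\varepsilon)$ satisfies $\phi\circ v\in O$ for some $\phi\in\Phi$. In particular, $F(u)\in N(\pi,\rho,\varepsilon)\subset F(O)$.*

*Proof.* Choose $\rho$ and $\delta$ with $\{w:\rho(w-u)<\delta\}\subset O$. Choose positive integers $m,n$ with $|u|\le m$ and $\rho(2/n)<\delta/2$. Put $t_j=-m+j/n$ for $0\le j\le J=2mn$. Let $\pi$ list the pairs
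$$(U_j,L_j)=(\{u\ge t_j\},\{u\le t_{j-1}\}),\qquad1\le j\le J,$$
and set $\varepsilon=\delta/(4m+2)$.

Let $v\in M(\pi,\rho,\varepsilon)$, with exceptional set $E$. For each $j\ge1$, the margin gives a smooth nondecreasing $\phi_j:\mathbb R\to[0,1]$ such that $\phi_j\circ v$ equals $1$ on $U_j\setminus E$ and $0$ on $L_j\setminus E$. Let $\phi_0(r)=1/(1+e^{-r})$, and define
$$\phi=-m+\frac1n\sum_{j=0}^J\phi_j\in\Phi .$$

Suppose $a\notin E$ and $t_k\le u(a)\le t_{k+1}$. Then $\phi_j(v(a))=1$ for $1\le j\le k$, and $\phi_j(v(a))=0$ for $j\ge k+2$. Hence $|\phi(v(a))-u(a)|\le2/n$. At every point of $X$ we have $|\phi\circ v-u|\le2m+1$. Therefore $|\phi\circ v-u|\le2/n+(2m+1)f$ for each $f\in\mathcal U$ with $f\ge1_E$, and so
$$\rho(\phi\circ v-u)\le\rho(2/n)+(2m+1)c_\rho(E)<\delta .$$
The last assertion follows from Lemma 2, since $u\in M(\pi,\rho,\varepsilon)$ and $F(\phi\circ v)=F(v)$. ∎

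A *gap* of $S\subset\mathbb R$ is a maximal nondegenerate interval that is disjoint from $S$ and has a lower and an upper bound in $S$. Debreu's gap lemma [7] states that every $S\subset\mathbb R$ admits a strictly increasing real function $g$ on $S$ such that all gaps of $g(S)$ are open intervals. By maximality, the endpoints of these gaps belong to $g(S)$. Composing with $\arctan$, we may take $g$ bounded.

**Lemma 4.** *Each $\succ\in\mathcal P$ has a bounded representation $u\in\mathcal U$ with the following property. If $s<t$ and the sets $\{u\ge t\}$ and $\{u\le s\}$ are nonempty, then there are $x\succ y$ with $\{u\ge t\}\subset Up(x)$ and $\{u\le s\}\subset Low(y)$.*

*Proof.* Let $w\in\mathcal U$ be a bounded representation. Let $u=g\circ w$, where $g$ is the bounded function given by the gap lemma for $w(X)$.

Take $s<t$ as in the statement. If $u$ takes two values in $[s,t]$, choose $x\succ y$ with these values. Otherwise some nondegenerate subinterval of $(s,t)$ misses $u(X)$, and so lies in a gap $(u(y),u(x))$. Then $u(a)\ge t$ forces $u(a)\ge u(x)$, and $u(b)\le s$ forces $u(b)\le u(y)$. This proves the stated property.

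It remains to show that $u\in\mathcal U$. Fix $\eta>0$. Only finitely many pairs $(s,t)=((j-1)\eta,j\eta)$, $j\in\mathbb Z$, have both sets nonempty. Choose $x_j\succ y_j$ for each of them, and take $\gamma>0$ below all the numbers $w(x_j)-w(y_j)$. If $u(a)-u(b)\ge2\eta$, then $a\succsim x_j\succ y_j\succsim b$ for some $j$, so $w(a)-w(b)\ge\gamma$.

Thus $g$ is uniformly continuous on the bounded set $w(X)$. It extends continuously to the closure of $w(X)$, and then to a uniformly continuous function on $\mathbb R$. Assumption 1 gives $u\in\mathcal U$. ∎

**Proof of Theorem 1.** Suppose $G$ satisfies the stated condition, and let $u\in F^{-1}(G)$. Take $A,\rho,\varepsilon$ for $\succ=F(u)$. The set $M=M(\pi(\succ,A),\rho,\varepsilon)$ contains $u$. By Lemma 2, it is open and $M\cap F^{-1}(\mathcal Q)\subset F^{-1}(G)$. Hence $G$ is open in the final topology of $\mathcal Q$.

Conversely, suppose $F^{-1}(G)=O\cap F^{-1}(\mathcal Q)$ with $O$ open, so that $G=F(O)\cap\mathcal Q$. Let $\succ\in G$, and let $u$ be the representation from Lemma 4. Then $u\in O$, and Lemma 3 provides $\pi,\rho,\varepsilon$. For each pair in $\pi$ with both members nonempty, put into $A$ the alternatives $x\succ y$ given by Lemma 4. Since separation passes to subsets,
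$$B(\succ,A,\rho,\varepsilon)\subset N(\pi,\rho,\varepsilon)\subset F(O).$$
Intersecting with $\mathcal Q$ completes the proof. ∎

### A.1 Proof of Theorem 2

**Lemma 5.** *Under (D), $F^{-1}(N(\pi,\rho,\varepsilon))=M(\pi,\rho,\varepsilon)$. Consequently $N(\pi,\rho,\varepsilon)$ is open.*

*Proof.* One inclusion is in Lemma 2. For the other, let $F(v)\in N(\pi,\rho,\varepsilon)$, with exceptional set $E$. On each pair separated through (i), $v$ already has a margin outside $E$. Consider a pair separated through (ii), by a set $C$. It suffices to show that $v$ has a margin on $(C,X\setminus C)$ after we delete a set of arbitrarily small capacity. The finitely many deleted sets can then be added to $E$.

If $C$ or $X\setminus C$ is null, delete that set. Otherwise both are nonempty, $t=\sup_{X\setminus C}v$ is finite, and $v\ge t$ on $C$. There are two cases.

- If $v>t$ on $C$, let $f=(v-t)^+$. Its zero set is $X\setminus C$.
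- If $v(a)=t$ for some $a\in C$, then $v<t$ on $X\setminus C$. Let $f=(t-v)^+$. Its zero set is $C$.

In both cases (D) applies to $f$. Deleting $\{0<f<s\}$ leaves a margin of $s$, and the capacity of this set tends to zero with $s$. ∎

Lemmas 3 and 5 together give the following statement.

($*$) *Assume (D). If $O$ is open and $u\in O$ is bounded, there is an open $N\ni F(u)$ such that $N\cap F(\mathcal V)\subset F(O\cap\mathcal V)$ for every ordinal class $\mathcal V$.*

Indeed, take $N=N(\pi,\rho,\varepsilon)$ from Lemma 3. If $v\in\mathcal V$ and $F(v)\in N$, then $v\in M(\pi,\rho,\varepsilon)$ by Lemma 5. Hence $\phi\circ v\in O\cap\mathcal V$ for some $\phi\in\Phi$.

**Proof of Theorem 2.** Since $F$ is continuous, relatively open sets are always open in the final topologies of (d) and (e). Only the converse is at issue in those statements.

*(a) implies (b), (c) and (e).* Lemma 5 and Theorem 1 give (b). Statement ($*$) with $\mathcal V=\mathcal U_b$ gives (c). For (e), let $G\subset F(\mathcal V)$ satisfy $F^{-1}(G)\cap\mathcal V=O\cap\mathcal V$ with $O$ open. Then $G=F(O\cap\mathcal V)$. Each member of $G$ has a bounded representation in $\mathcal V$, and this representation lies in $O$. By ($*$), $G$ is relatively open.

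*Each of (b), (c) and (e) implies (d).* For (b), apply Theorem 1. For (c), note that $F^{-1}(G)=O\cap F^{-1}(\mathcal Q)$ implies $G=F(O\cap\mathcal U_b)\cap\mathcal Q$. For (e), take $\mathcal V=F^{-1}(\mathcal Q)$.

*(d) implies (a).* Suppose (D) fails for $u$, with zero set $Z$. Replacing $u$ by $u\wedge1$, we may assume that $u$ is bounded. Since any two gauges in $\mathcal R$ are dominated by a third, there are $\rho$ and $\varepsilon>0$ with
$$c_\rho(Z)\ge\varepsilon\quad\text{and}\quad c_\rho(\{0<u<s\})\ge\varepsilon\ \text{ for all }s>0.$$
Put $C=X\setminus Z$, $\succ^*=F(1_C)$ and $\succ_n=F(u\vee1/n)$. Let $\mathcal Q=\{\succ^*,\succ_1,\succ_2,\dots\}$.

The utilities $1_C+u/n$ represent $F(u)$ and converge to $1_C$, while $u\vee1/n\to u$. Thus every $\mathcal T_P$-open set containing $\succ^*$ contains $F(u)$, and hence contains $\succ_n$ for large $n$.

Now choose $x\in C$ and $y\in Z$. A set $E$ with $c_\rho(E)<\varepsilon$ omits a point of $Z$ and a point of $\{0<u<1/n\}$. These two points are tied under $\succ_n$. Hence $B(\succ^*,\{x,y\},\rho,\varepsilon)$ contains no $\succ_n$. By Theorem 1, $\{\succ^*\}$ is open in the final topology of $\mathcal Q$. It is not relatively open, so (d) fails.

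*Openness of $F$.* Assume (D) and density of $\mathcal U_b$. Let $O$ be open and $u\in O$. Write $u^m$ for $u$ truncated to $[-m,m]$. If $|w|\le m$, then $|u-u^m|\le|u-w|$. So density gives $u^m\in O$ for some $m$. For small $t>0$, the bounded utility $u^m+t\arctan u$ lies in $O$ and represents $F(u)$. Applying ($*$) to this utility shows that $F(O\cap\mathcal V)$ is open in $F(\mathcal V)$ for every ordinal class $\mathcal V$, including $\mathcal V=\mathcal U$.

Conversely, let $F$ be open. The identity $G=F(O)\cap\mathcal Q$ from the proof of Theorem 1 gives (d), and hence (D). To prove density, let $O$ be an open set containing a nonconstant $u$, and put $w=\arctan u$. For large $n$, let $w_n$ be $w$ truncated to $[\inf w+1/n,\ \sup w-1/n]$. Then $w_n\to w$, so the open set $F(O)$ contains some $F(w_n)$. This preference has a best and a worst alternative, so all its representations are bounded. Thus $O$ meets $\mathcal U_b$. ∎

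### A.2 Proof of Corollaries 1–4

**Proof of Corollary 1.** Use the gauges $\rho_S(f)=\max_S|f|$, with $S$ finite and nonempty. The capacity of $E$ is $1$ if $E$ meets $S$, and $0$ otherwise. For small $s$ the set $\{0<u<s\}$ misses $S$, so (D) holds. By Remark 1, each $B(\succ,A,\rho_S,\varepsilon)$ is defined by finitely many strict comparisons within $S$. Conversely, if $x\succ y$, then $A=S=\{x,y\}$ and $\varepsilon=1$ give the set $\{\succ':x\succ'y\}$. Now apply Theorem 2(b). ∎

**Proof of Corollary 2.** Use the gauges $\rho_K(f)=\max_K|f|$, with $K$ compact and nonempty.

Let $u$ and $Z$ be as in (D). Then $Z$ is open and closed, so $u\ge r$ on the compact set $K\setminus Z$ for some $r>0$. The continuous function $(2-2u/r)^+1_{X\setminus Z}$ vanishes on $K$ and is at least $1$ on $\{0<u<r/2\}$. This proves (D). Truncations converge on compact sets, so $F$ is open by Theorem 2.

If $F(u)\in[H]$, then $u(a)-u(b)$ is bounded away from zero on $H$. It follows that $F^{-1}([H])$, and hence $[H]$, is open. Next, given $B(\succ,A,\rho_K,\varepsilon)$ with $\succ=F(u)$, consider the compact set
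$$H=\bigcup_{x,y\in A,\ x\succ y}(Up(x)\cap K)\times(Low(y)\cap K).$$
We have $\succ\in[H]$. By Theorem 1, the basis claim follows once we show that $[H]\subset B(\succ,A,\rho_K,\varepsilon)$.

Let $F(v)\in[H]$. Let $d(a)$ be the distance in $\mathbb R^2$ from $(u(a),v(a))$ to the compact set $(u,v)(K)$. The function $d$ is continuous and vanishes on $K$. By (1), the increasing sets $E_n=\{d\ge1/n\}$ have $\rho_K$-capacity zero.

Fix $x\succ y$ in $A$. Suppose that for no $n$ does $v$ have a margin on $(Up(x)\setminus E_n,Low(y)\setminus E_n)$. Choose $a_n$ and $b_n$ in these two sets with $v(a_n)-v(b_n)<1/n$. Along a subsequence, $(u,v)(a_n)\to(u,v)(a)$ and $(u,v)(b_n)\to(u,v)(b)$ for some $a,b\in K$. Then $(a,b)\in H$ and $v(a)\le v(b)$, a contradiction. Since $A$ is finite, one $n$ serves for all pairs, and Lemma 1 gives the inclusion.

Finally, $\succsim$ misses a compact set exactly when $\succ$ contains its reflection in the diagonal. So the first family of Fell conditions consists of the sets $[H]$. Among locally strict preferences, $\succsim$ meets an open set $W$ exactly when $\succ\in[\{(x,y)\}]$ for some $(x,y)\in W$. So the second family adds no open sets there. The last claim now follows from Theorem 2(e). ∎

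**Proof of Corollary 3.** Use the gauge $\|f\|_p$, or the gauge $\int(|f|\wedge1)\,d\mu$; in the latter case set $p=1$. The capacity of $E$ is $\mu^*(E)^{1/p}$, where $\mu^*$ is outer measure. Countable additivity gives (D), and dominated convergence gives density of $\mathcal U_b$. Hence $F$ is open.

The function $q$ satisfies the triangle inequality. By Theorem 1, it therefore suffices to show that each ball centered at $\succ$ contains a set $B(\succ,A,\rho,\varepsilon)$, and conversely.

Fix a radius $\delta$. Lemma 4, applied to rational $s<t$, writes $\succ$ as a countable union of rectangles $Up(x)\times Low(y)$ with $x\succ y$. Finitely many of them cover $\succ$ up to measure less than $\delta/2$. Put their benchmarks in $A$, and let $\varepsilon=(\delta/4)^{1/p}$. Every $\succ'\in B(\succ,A,\rho,\varepsilon)$, with exceptional set $E$, satisfies $q(\succ,\succ')<\delta/2+2\mu^*(E)<\delta$.

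Conversely, fix $A$ and $\varepsilon$. Suppose $q(\succ,F(v))<\delta^2$, and let $(U,L)$ belong to $\pi(\succ,A)$. If $\mu(U)\le\delta$, delete $U$. Otherwise choose $t$ with
$$\mu(U\cap\{v<t\})\le\delta\le\mu(U\cap\{v\le t\}).$$
The rectangle $(U\cap\{v\le t\})\times(L\cap\{v\ge t\})$ lies in $\succ\setminus F(v)$, so $\mu(L\cap\{v\ge t\})<\delta$. Delete $U\cap\{v<t\}$ and $L\cap\{v\ge t\}$. By Remark 1, $F(v)$ separates what remains of $U$ from what remains of $L$. Over all pairs we have deleted measure at most $2|A|^2\delta$, which is less than $\varepsilon^p$ for small $\delta$. ∎

**Proof of Corollary 4.** Here (D) says that every nonnegative $u\in\mathcal U$ whose zero set $Z$ is nonempty and open is bounded away from zero outside $Z$. If $X$ is connected, then $Z=X$. If $X$ is pseudocompact, then the continuous function $1/(u+1_Z)$ is bounded. In both cases (D) holds.

If $X$ is neither, take an unbounded continuous $h$ and split $X$ into two nonempty open sets. On one of them, say $C$, the function $h$ is unbounded. The bounded continuous function $u=1_C/(1+|h|)$ violates (D). ∎

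### A.3 Proof of Theorem 3

For a set $Y$, let $\mathcal P(Y)$ carry the final topology induced by uniform convergence on $\mathbb R^Y$. We use three facts.

- **(F1)** A set $S$ is closed if and only if $F^{-1}(S)$ is closed under uniform limits of sequences. In particular, each set $\{\succ:a\succsim b\}$ is closed.
- **(F2)** For any map $\sigma:Y'\to Y$, the pullback $\sigma^*:\mathcal P(Y)\to\mathcal P(Y')$ is continuous. If $\sigma$ is onto, it is a closed embedding. The reason is that $v\mapsto v\circ\sigma$ is continuous, and for surjective $\sigma$ it is an isometry onto a closed union of fibers of $F$.
- **(F3)** The closure of $\{\succ\}$ is the set of *coarsenings* of $\succ$, meaning the preferences $\succ'\subset\succ$. This set is closed by (F1). Conversely, if $v$ represents a coarsening and $w$ is a bounded representation of $\succ$, then $v+w/n$ represents $\succ$ and tends to $v$.

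Any sequence in $S^{\omega_1}$ lies in $S^\beta$ for some countable $\beta$. By (F1), $S^{\omega_1}$ is closed, so it equals $\overline S$. Thus the sequential order is at most $\omega_1$.

An infinite $X$ maps onto every nonempty countable set. By (F2), the lower bound therefore follows from the next lemma.

**Lemma 6.** *For every countable ordinal $\alpha$ there are a countable set $Y$, distinct points $\top,\bot\in Y$, and a set $S\subset\mathcal P(Y)$ such that:*

1. *$\top$ is a best and $\bot$ is a worst alternative for every member of $S$;*
2. *$F(1_{Y\setminus\{\bot\}})\in\overline S$;*
3. *for each $\beta<\alpha$, every member of $S^\beta$ ties $\bot$ with another alternative.*

*In particular, $S^\beta\ne\overline S$ for all $\beta<\alpha$.*

*Proof.* We use induction on $\alpha$. For $\alpha=0$, take $Y=\{\top,\bot\}$ and $S=\{F(1_{\{\top\}})\}$.

Let $\alpha>0$. Choose ordinals $\alpha_1\le\alpha_2\le\cdots$ below $\alpha$ such that every $\beta<\alpha$ satisfies $\beta\le\alpha_i$ for some $i$. Let $(Y_i,\top_i,\bot_i,S_i)$ be given by the induction hypothesis for $\alpha_i$.

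*Step 1: construction.* Let $W_i$ be the countable set of sequences $y=(y_1,y_2,\dots)$ in $Y_i\setminus\{\bot_i\}$ that are eventually equal to $\top_i$. Let $e_i\in W_i$ be the constant sequence. Let $Y$ be the disjoint union of the $W_i$ and a new point $\bot$, and put $\top=e_1$.

For $i\le k$, define $\sigma_{ik}:Y_i\to Y$ as follows. It sends $\bot_i$ to $e_{i+1}$. It sends any other $z$ to the sequence in $W_i$ with $k$th entry $z$ and all other entries $\top_i$.

Let $R_k^\beta$ be the set of $\succ\in\mathcal P(Y)$ such that:

- (R1) for each $i\le k$, members of $W_i$ with the same $k$th entry are tied, and all alternatives outside $W_1\cup\dots\cup W_k$ are tied;
- (R2) $\sigma_{ik}^*(\succ)\in S_i^\beta$ for each $i\le k$.

Put $S=\bigcup_kR_k^0$. Under a member of $R_k^0$ we have $e_i\succsim y\succsim e_{i+1}$ for $y\in W_i$ and $i\le k$, and all other alternatives are tied with $e_{k+1}$. This proves property 1.

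*Step 2: property 2.* Fix $k$. For $i\le k$, define $p_i:Y\to Y_i$ to be $\top_i$ on $W_1\cup\dots\cup W_{i-1}$, to be $y\mapsto y_k$ on $W_i$, and to be $\bot_i$ elsewhere. Let $\mathcal M_i\subset\mathcal P(Y_i)$ be the closed set of preferences for which $\top_i$ is best and $\bot_i$ is worst. For utilities $v_i\in F^{-1}(\mathcal M_i)$, set
$$v=\sum_{i\le k}v_i\circ p_i .$$

For any $y,y'\in Y$, no two of the differences $v_i(p_i(y))-v_i(p_i(y'))$ have opposite signs. Indeed, if $y$ and $y'$ lie in the same $W_j$, only the $j$th difference can be nonzero. If $y\in W_j$ and $y'$ lies in a later block or equals $\bot$, all differences are nonnegative. Hence $F(v)$ depends only on the preferences $F(v_i)$. This defines a map
$$\Gamma:\mathcal M_1\times\dots\times\mathcal M_k\to\mathcal P(Y),$$
which is continuous in each variable separately, by (F1).

The preference $F(v)$ satisfies (R1), and $v\circ\sigma_{ik}$ differs from $v_i$ by a constant. So $\Gamma$ maps $S_1\times\dots\times S_k$ into $S$. Taking closures one variable at a time, it maps $\overline{S_1}\times\dots\times\overline{S_k}$ into $\overline S$.

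Let $u=1/i$ on $W_i$ and $u(\bot)=0$. The choice $v_i=1_{Y_i\setminus\{\bot_i\}}$ shows that $F(u\vee\frac1{k+1})\in\overline S$. Letting $k\to\infty$ gives $F(u)\in\overline S$. The utilities $1_{Y\setminus\{\bot\}}+u/n$ represent $F(u)$, and letting $n\to\infty$ gives property 2.

*Step 3: property 3.* Let $D^\beta$ be the closed set of preferences that tie $\bot$ with all members of all $W_i$ with $\alpha_i\ge\beta$. For $\beta<\alpha$, these indices $i$ form a nonempty tail of the integers. Property 3 therefore follows from
$$S^\beta\subset D^\beta\cup\bigcup_kR_k^\beta\qquad(\beta<\alpha).\tag{2}$$

We prove (2) by induction on $\beta$. It holds for $\beta=0$. It passes to limit ordinals because the right side increases with $\beta$. So assume (2) for $\beta$, where $\beta+1<\alpha$, and let $\succ_n\to\succ$ with $\succ_n\in S^\beta$. After passing to a subsequence, one of three cases holds.

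*Case 1: all $\succ_n$ lie in $D^\beta$.* Then $\succ\in D^\beta\subset D^{\beta+1}$.

*Case 2: all $\succ_n$ lie in a single $R_k^\beta$.* Then $\succ\in R_k^{\beta+1}$, by (F1) and (F2).

*Case 3: $\succ_n\in R_{k_n}^\beta$ with $k_n\to\infty$.* Let $T$ be the union of $D^{\beta+1}$ and the sets of coarsenings of the $\succ_n$. By (F3) and Case 2 applied to constant sequences, every coarsening of $\succ_n$ lies in $R_{k_n}^{\beta+1}$. It is thus enough to show that $T$ is closed, for then $\succ\in T$.

Let $v_m\to v$ uniformly, with $F(v_m)\in T$. If infinitely many $F(v_m)$ lie in $D^{\beta+1}$, or are coarsenings of a single $\succ_n$, then $F(v)\in T$. Otherwise we may assume that $F(v_m)$ is a coarsening of a member of $R_{l_m}^\beta$, where $l_m\to\infty$. Since coarsening preserves ties, we obtain three conclusions.

- Each $y\in W_i$ has the same $l_m$th entry as $e_i$ for large $m$. By (R1), $v_m(y)=v_m(e_i)$ for large $m$. Hence $v$ is constant on each $W_i$.
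- Suppose $\alpha_i\ge\beta+1$. By (R2) and property 3 for $S_i$, for large $m$ there is $y^m\in W_i$ with $v_m(e_{i+1})=v_m(y^m)$. Therefore $|v(e_{i+1})-v(e_i)|\le2\sup|v_m-v|$, which tends to zero. So $v$ takes a single value on all the $W_i$ with $\alpha_i\ge\beta+1$.
- By (R1), $v_m(\bot)=v_m(e_{l_m+1})$. Uniform convergence shows that $v(\bot)$ equals that same value.

Hence $F(v)\in D^{\beta+1}$, and $T$ is closed. This proves (2), the lemma, and Theorem 3. ∎
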